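# On Guiraud's Law for the Shortest Grammars: Optimal Exponents in Terms of Entropy and the Longest Repeat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dębowski (2006) proposed to deduce Guiraud's law from Hilberg's law, taking the word types of a text to be the nonterminals of its shortest grammar. We find the exponents which such a deduction can reach in the class of all stationary sources over a finite alphabet. For every such source, the number of nonterminals times the length of the longest repeat almost surely exceeds $n/(\log n)^{3+\varepsilon}$ for infinitely many text lengths $n$. This needs no hypothesis on entropy. If entropy grows with exponent $\mu$ and the longest repeat with exponent at most $\lambda$, then the number of nonterminals grows with exponent at least $\max\{1-\lambda,\mu/2\}$ when all three exponents refer to individual texts, and at least $\max\{1-\lambda,\mu-1/2\}$ when they refer to expectations. Exponents are understood as upper limits. For all $0<\mu<1$ and $0<\lambda\le1$, each bound is attained by an ergodic five-letter source of zero entropy rate. In particular, excess entropy of order $\sqrt n$ is compatible with only $O(\log^3n)$ nonterminals on average.

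**Keywords:** shortest grammar, maximal repetition, excess entropy, Hilberg's law, Guiraud's law

## 1. Introduction

Two decades ago, Dębowski (2006) suggested a connection between two power laws. The first is the hypothesis of Hilberg (1990) on the entropy of $n$ consecutive letters of a text. Allowing for an entropy rate $h\ge0$, which Hilberg's own formula sets to zero, we write it as

$$H(n)-hn\asymp n^\mu,\qquad \mu\approx1/2, \tag{1}$$

where $\asymp$ is equality up to constant factors. The second is the law of Guiraud (1954) for the number of word types,

$$V\propto n^\rho. \tag{2}$$

The words were identified with the nonterminals of the shortest grammar for the text, and the intended conclusion was $\rho\ge\mu$.

The inequality actually derived in that article concerns another quantity: the total length of the non-initial productions plus the length $L$ of the longest repeat. Under a coding conjecture and a further assumption, its expectation is at least of order $n^\mu/\log n$ for infinitely many $n$. To pass to (2), one has to neglect $L$ and suppose that the mean length of a production is stable. We ask what holds for the number $V$ of nonterminals itself.

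Two inequalities for $V$ were found later. The product $VL$ bounds the excess length of the shortest grammar (Dębowski, 2011, Theorem 4), and $V$ is at least of the order of the square root of the grammar length (Dębowski, 2007, Theorem 4). Suppose that $h=0$ and $L\approx n^\lambda$. The grammar length is then roughly at least $n^\mu$ and at least $n^{1-\lambda}$. Leaving modes of convergence aside, the two inequalities lead to the exponents

$$\mu-\lambda,\qquad 1-2\lambda,\qquad \mu/2,\qquad (1-\lambda)/2. \tag{3}$$

For grammars which minimize a certain binary encoding, $VL$ has likewise been bounded below by mutual information (Dębowski, 2007, 2011, 2022).

We will show that, for the shortest grammars, $VL$ is nearly linear in $n$ infinitely often, *whatever the stationary source*. Thus the three exponents in (3) which involve $\lambda$ can all be replaced by $1-\lambda$. We will also show that no further improvement is possible. Among stationary sources with entropy exponent $\mu\in(0,1)$ and repeat exponent at most $\lambda\in(0,1]$, the least vocabulary exponent is

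$$\max\{1-\lambda,\ \mu/2\}\ \text{ for individual texts},\qquad \max\{1-\lambda,\ \mu-1/2\}\ \text{ for expectations}. \tag{4}$$

The lower bounds $\mu/2$ and $\mu-1/2$ follow easily from the known square-root inequality. The new results are the bound $1-\lambda$ and the sources which attain (4).

The article is arranged as follows:

- In section 2, we define the entropies and the exponents.
- In section 3, we recall the shortest grammars and give a method of cutting a grammar at a cost which does not depend on its length.
- In section 4, we apply this method to obtain the lower bounds.
- In section 5, we construct the sources which attain them.

The proofs of the theorems are collected in appendix A.

## 2. Block entropy and growth exponents

Let $X_1X_2\ldots$ be a random text with a stationary distribution $\mathbf P$ over an alphabet of $\sigma$ letters, $2\le\sigma<\infty$. We write $X_{m:n}:=X_m\ldots X_n$, and $X_I$ for the string on an interval $I$ of positions. The length of a string $v$ is $|v|$, and $\mathbf P(v)$ is the probability that $X_{1:|v|}=v$. Logarithms are binary. Letters $c$ and $C$ denote positive constants which may change from line to line.

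Block entropy and finite-order excess entropy are

$$H(n):=\mathbb E[-\log\mathbf P(X_{1:n})],\qquad E(n):=2H(n)-H(2n).$$

Function $E(n)$ is the mutual information between adjacent blocks, so it is nondecreasing and $0\le E(n)\le H(n)$.

Let $L(v)$ be the maximal length of a string which occurs in $v$ at least twice, possibly with overlaps. Let $V(v)$ be the number of nonterminals of a shortest grammar for $v$, defined in section 3. By the exponent of a sequence $a_n\ge0$ we mean $\limsup_n\log(1+a_n)/\log n$. We use six exponents:

| | entropy | longest repeat | vocabulary |
|---|---|---|---|
| individual text | $\hat\mu$ for $-\log\mathbf P(X_{1:n})$ | $\hat\lambda$ for $L(X_{1:n})$ | $\hat\rho$ for $V(X_{1:n})$ |
| expectation | $\bar\mu$ for $H(n)$ | $\bar\lambda$ for $\mathbb EL(X_{1:n})$ | $\bar\rho$ for $\mathbb EV(X_{1:n})$ |

## 3. Tokens and the shortest grammars

An admissible grammar for $v$ is an acyclic context-free grammar with one nonempty production per nonterminal, whose initial nonterminal expands into $v$ (cf. Kieffer and Yang, 2000). We allow unused rules. The length $|G|$ is the total length of the productions, and $V(G)$ is the number of nonterminals, including the initial one.

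For each $v$ we fix a grammar $G(v)$ of minimal length and put $V(v):=V(G(v))$. All our results hold however the ties are broken. We need three known facts, where $n=|v|>\sigma$.

1. Every nonterminal of $G(v)$ is used, and every non-initial one occurs in the productions at least twice. Otherwise we could delete it or substitute for it. Hence each non-initial nonterminal expands into at most $L(v)$ letters.
2. We have $|G(v)|\le Cn/\log n$. To see this, introduce rules for all strings of length $\lceil\frac12\log_\sigma n\rceil$.
3. We have $|G(v)|\le CV(v)^2$ (cf. Dębowski, 2007). Indeed, a pair of adjacent symbols which occurs five times has three disjoint occurrences, and a rule for it would shorten the grammar. So $|G(v)|-V(v)\le4(V(v)+\sigma)^2$.

The symbols of the initial production of $G(v)$ divide the positions of $v$ into intervals, which we call *tokens*. By fact 1, each token has length at most $L(v)$. The tokens carry at most $V(v)+\sigma$ distinct strings.

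Ganardi, Jeż, and Lohrey (2021, Theorem 1.2) proved the following result.

**Theorem 1.** *Let $n\ge2$. If a string of length at most $n$ has an admissible grammar of length $m$, then it has one of length at most $Cm$ whose productions have length at most $2$ and whose derivation tree has depth at most $C\log n$. Constant $C$ does not depend on the alphabet.*

We cannot afford to multiply the grammar length by a constant, since we shall compare grammars with the exact minimum. We therefore apply Theorem 1 only to a small part of a grammar.

**Theorem 2.** *Let $G$ be an admissible grammar for $y=y_1\cdots y_p$, where all $y_j$ are nonempty, $|y|\le n$, and $n\ge2$. There is an acyclic set of rules of total length at most*

$$|G|+C\,[\,V(G)+p\log n\,]$$

*in which every $y_j$ is the expansion of a nonterminal.* (See appendix A for the proof.)

It follows that the shortest grammar uses few tokens on any part of the text which can be cheaply copied from elsewhere. For a set $U$ of positions, let $\nu(U)$ be the number of its maximal intervals and let $\tau(U)$ be the number of tokens which meet it.

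**Theorem 3.** *Let $|v|=n\ge2$. Consider pairwise disjoint intervals of positions of $v$, divided into two families $\mathcal F$ and $\mathcal M$. Suppose that each interval of $\mathcal F$ carries the same string as some interval of $\mathcal M$. Then $U:=\bigcup\mathcal F$ satisfies*

$$\tau(U)\le|\mathcal F|+C_0\,[\,V(v)+(\nu(U)+|\mathcal M|)\log n\,], \tag{5}$$

*where $C_0$ is an absolute constant.* (See appendix A for the proof.)

The coefficient of $|\mathcal F|$ is exactly one, so (5) can be iterated over arbitrarily many text lengths.

## 4. The shortest grammar and the longest repeat

Suppose that $VL$ were much smaller than $n$ at all large scales. By fact 2, a very long text has very few tokens per letter. Let us halve the text and, in each half, set aside one token for each distinct string. This sacrifices about $VL$ letters. By Theorem 3, the shortest grammars of the halves must cover the remaining letters with hardly more tokens than before. Repeating this step, we reach texts of a fixed length whose tokens are longer than their repeats, which contradicts fact 1. Making this reasoning precise gives our first main result.

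**Theorem 4.** *Let $\gamma>3$. For every stationary distribution over a finite alphabet, almost surely,*

$$V(X_{1:n})\,L(X_{1:n})>\frac n{(\log n)^\gamma} \tag{6}$$

*for infinitely many $n$ which are powers of two.* (See appendix A for the proof.)

Together with fact 3, it yields the lower bounds in (4).

**Theorem 5.** *For every stationary distribution over a finite alphabet,*

$$\hat\rho\ge\max\{1-\hat\lambda,\ \hat\mu/2\}\ \text{ almost surely},\qquad \bar\rho\ge\max\{1-\bar\lambda,\ \bar\mu-1/2\}.$$

*Moreover, $\mathbb EV(X_{1:n})\ge c\,H(n)/\sqrt{n\log n}$ for all $n>\sigma$.* (See appendix A for the proof.)

## 5. Hilberg's law with few word types

To show that Theorem 5 is optimal, we must bound the number of rules of a shortest grammar without knowing that grammar. We use the argument by which Rytter (2003) and Charikar et al. (2005) compared grammars with the Lempel–Ziv parsing, keeping track of the number of rules.

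**Theorem 6.** *Suppose that $v$ contains $J$ disjoint intervals of length at least $2$, each of which is the leftmost occurrence of the string it carries. Then $V(v)\le|G|-J$ for every admissible grammar $G$ for $v$.* (See appendix A for the proof.)

We shall build texts in which a small stock of strings is arranged into many different adjacent pairs. The texts repeat addressed random bits, as does the Santa Fe process (Dębowski, 2011). The repetitions follow a periodic schedule, as in Toeplitz sequences (Jacobs and Keane, 1969). Other sources of zero entropy rate related to Hilberg's law were given by Dębowski (2015, 2023).

**Parameters.** Fix $0<\mu<1$ and $0<\lambda\le1$. For $i\ge1$ put

$$N_i:=2^{\lceil i/\lambda\rceil},\quad M_i:=N_i2^{-i},\quad p_i:=2^{-e_i},\quad T_i:=\lceil N_i^\mu/p_i\rceil,\quad \pi_i:=i\,2^{-(1-\mu)i}.$$

For the *steady* source we take $e_i:=0$. For the *intermittent* source we take $e_i:=\max\{0,\lfloor\log(N_i^{1-\mu}/i)\rfloor\}$, so that $p_i\le2iN_i^{\mu-1}$. In both cases,

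$$N_i^\mu\le p_iT_i\le2N_i^\mu,\qquad iT_i\le CN_i. \tag{7}$$

Choose integers $D_i$ which grow so fast that

$$D_i\ge2N_i,\quad D_{i+1}\ge D_i+e_i+T_i,\quad \log D_i\ge\sum_{l\le i}(e_l+T_l),\quad \sum_{l>D_i}\pi_l\le p_i. \tag{8}$$

**States.** A state is a 2-adic integer $\omega=\sum_{m\ge0}\omega_m2^m$. Let $Q$ be the measure under which the digits $\omega_m$ are independent fair bits. The map $\omega\mapsto\omega+1$ preserves $Q$ and is ergodic. We discard the ordinary integers, which form a null set.

State $\omega$ has *level* $i$ and *address* $a\in\{0,\ldots,M_i-1\}$ if

$$\omega\equiv2^{i-1}+a2^i\pmod{N_i}.$$

Thus the level is one plus the number of trailing zeros.

The $e_i+T_i$ digits of $\omega$ which start at position $D_i$ form *register* $i$. By (8), the registers are disjoint. Let $O_i$ be the event that the first $e_i$ digits of register $i$ are zero, so $Q(O_i)=p_i$. The other digits of the register are denoted $z_{ij}$, where $0\le j<T_i$.

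**Sentences.** The alphabet consists of $0$, $1$, the comma, and two square brackets. A *tag* is a bracketed list of binary numerals. Let $\xi(j)$ and $\eta(j)$ be the numbers formed by the binary digits of $j$ at even and at odd positions, respectively (the ordering of Morton, 1966). Define the tags

$$\alpha_{ij}:=[i,0,\xi(j)],\qquad \beta_{ij}:=[i,1,\eta(j)].$$

*Item* $(i,j)$ is the concatenation of two *cells*, $\alpha_{ij}\,z_{ij}\,\alpha_{ij}$ and $\beta_{ij}\,0\,\beta_{ij}$.

For a state $\omega$ of level $i$ and address $a$, the *sentence* $s(\omega)$ begins with the *header* $[i,a]$. If $\omega\in O_i$, the header is followed by all items $(i,j)$ with $\lfloor jM_i/T_i\rfloor=a$, in increasing order of $j$. Otherwise the header is the whole sentence.

**The random text.** The mean $\bar s:=\int|s|\,dQ$ is finite, by (16) below. Draw a pair $(\omega,u)$ with $0\le u<|s(\omega)|$ according to the product of $Q$ and the counting measure, divided by $\bar s$. The text is

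$$s(\omega)\,s(\omega+1)\,s(\omega+2)\ldots$$

with the first $u$ letters removed. It is a coding of a tower over an ergodic transformation (Kakutani, 1943), so it is stationary and ergodic.

Our second main result describes these sources. Its constants depend on $\mu$ and $\lambda$.

**Theorem 7.** *Let $0<\mu<1$ and $0<\lambda\le1$. The following bounds hold for all sufficiently large $n$.*

*(a) Both sources satisfy $H(n)\asymp E(n)\asymp n^\mu$. They also satisfy $L(X_{1:n})\le Cn^\lambda\log n$, both almost surely and in expectation.*

*(b) The steady source almost surely satisfies*

$$cn^\mu\le-\log\mathbf P(X_{1:n})\le Cn^\mu\log^3n,\qquad V(X_{1:n})\le Cn^{\max\{1-\lambda,\,\mu/2\}}\log^3n.$$

*(c) The intermittent source satisfies*

$$\mathbb EV(X_{1:n})\le Cn^{\max\{1-\lambda,\,\mu-1/2\}}\log^3n.$$

(See appendix A for the proof.)

Theorems 5 and 7 establish (4). Taking $\mu\le2(1-\lambda)$ in part (b) also shows that, for each $\lambda<1$, only the power of the logarithm in (6) can be improved.

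Consider Hilberg's value $\mu=1/2$, with $\lambda=1$. Almost every text of the steady source carries at least $c\sqrt n$ bits, yet its shortest grammars have vocabulary exponent $1/4$. The intermittent source has $E(n)\asymp\sqrt n$ and only $O(\log^3n)$ nonterminals on average. So law (1) alone forces a power-law growth of the expected number of nonterminals if and only if $\mu>1/2$.

## 6. Conclusions

We have found how many nonterminals are forced by the entropy and by the repeats of a stationary source. Short repeats force the exponent $1-\lambda$, regardless of Hilberg's law. Entropy forces $\mu/2$ for individual texts and $\mu-1/2$ for expectations. The two constraints together force only the larger of the two values.

Our examples do not contradict the conditional inequality of Dębowski (2006), which counts symbols in productions and includes the longest repeat. They show that its intended consequence, $\rho\ge\mu$, needs more than stationarity, ergodicity, and law (1).

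Three restrictions should be kept in mind. Theorem 4, like the inequality of 2006, speaks of infinitely many text lengths rather than all of them. The examples have $h=0$, as in Hilberg's original formula, and we claim no optimality within the class $h>0$. Finally, we have treated grammars of minimal total length, not grammars which minimize a binary encoding.

## Appendix A. Proofs

**Proof of Theorem 2:** A *place* is a position in a production of $G$. For each $j$, follow the derivation tree from the root to the last letter of $y_j$, and mark the places which this path uses.

We count the marks by the usual heavy-path argument (see Bille et al., 2015, for its use in grammars). Call a place heavy if its symbol yields more than half of the expansion of its rule. Each rule has at most one heavy place. Each path uses at most $\log n$ other places, since each of them at least halves the length. Hence the number of marked places is

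$$m\le V(G)+p\log n.$$

Replace every maximal run of unmarked places by a new symbol, called a *chunk*, whose production is that run. The chunk rules have total length at most $|G|$. There are at most $m+V(G)$ chunks, so the rewritten old rules have total length at most $2m+V(G)$.

Regard the chunks as terminals for a moment. Then the rewritten rules derive a string $\tilde y$ of length at most $n$. The path to the last letter of each $y_j$ is entirely marked, so this letter is a symbol of $\tilde y$. Therefore $\tilde y=\tilde y_1\cdots\tilde y_p$, where $\tilde y_j$ expands into $y_j$.

Apply Theorem 1 to $\tilde y$, using fresh nonterminals. In a binary tree of depth $C\log n$, any interval of leaves is a disjoint union of $O(\log n)$ subtrees. So each $\tilde y_j$ can be given a rule of length $O(\log n)$. These $p$ rules, the balanced grammar, the rewritten old rules, and the chunk rules form the required set. $\square$

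**Proof of Theorem 3:** We may assume that $\mathcal F$ is nonempty, so $\mathcal M$ is nonempty as well. Let $q$ be the number of tokens contained in $U$. Then $\tau(U)\le q+2\nu(U)$.

Delete these $q$ symbols from the initial production of $G(v)$. We obtain a grammar of length $|G(v)|-q$, with $V(v)$ nonterminals, for a string $y$ which retains all positions outside $U$.

Cut $y$ at the ends of the maximal intervals of the complement of $U$, and at the ends of the intervals of $\mathcal M$. This gives $p\le2\nu(U)+2|\mathcal M|+3$ pieces. Each interval of $\mathcal M$ is a piece, and the complement of $U$ is a union of pieces.

Theorem 2 provides a nonterminal for every piece. With these nonterminals, $v$ can be written as a new initial production of length at most $p+|\mathcal F|$. By the minimality of $G(v)$,

$$|G(v)|\le|G(v)|-q+C[V(v)+p\log n]+p+|\mathcal F|.$$

This implies (5). $\square$

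**Proof of Theorem 4:** Fix $k_0\ge2$ with $2^{k_0}>\sigma$. Let $A$ be the random set of positions $t$ such that

$$V(X_{t:t+2^k-1})\,L(X_{t:t+2^k-1})\le2^kk^{-\gamma}\quad\text{for all }k\ge k_0.$$

We will show that, for every realization of the text and every $K>k_0$,

$$\frac{|A\cap[1,2^K]|}{2^K}\le C\Big[\frac{2^{k_0}}K+\sum_{k\ge k_0}k^{2-\gamma}\Big], \tag{9}$$

where $C$ depends only on $\sigma$ and $\gamma$. Taking expectations and letting $K\to\infty$, we get by stationarity

$$\mathbf P(1\in A)\le C\sum_{k\ge k_0}k^{2-\gamma}.$$

The event $1\in A$ increases with $k_0$, whereas the bound tends to zero. Hence all these events are null, which is the claim.

*Notation.* An interval $B=(m2^k,(m+1)2^k]\subseteq[1,2^K]$ with $k_0\le k\le K$ has *order* $k$. Call it *active* if it meets $A$. For an active $B$, put

$$t_B:=\min(A\cap B),\qquad W_B:=[t_B,t_B+2^k),\qquad B^+:=B\cap W_B.$$

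Then $A\cap B\subseteq B^+$. With $V_B:=V(X_{W_B})$ and $L_B:=L(X_{W_B})$, we have

$$V_BL_B\le2^kk^{-\gamma}. \tag{10}$$

The tokens of $G(X_{W_B})$, viewed as subintervals of $W_B$, will be called $B$-tokens. Let $\tau_B(U)$ count those which meet $U$. Put $\kappa_B:=\min\{2^{k_0},L(X_{B^+})\}$. If $B'$ is an active half of $B$, then $B'^+\subseteq B^+$, so

$$\kappa_{B'}\le\kappa_B\le L_B. \tag{11}$$

*The descent.* We may assume that $B=[1,2^K]$ is active, and for this interval we put $U_B:=B^+$. We define sets $U_B\subseteq B^+$ for the other active intervals recursively.

Let $B$ have order $k>k_0$, and let $B'$ be an active half of $B$. Consider the $B$-tokens which meet $U_B$ and are contained in $B'^+$. For each distinct string which they carry, put one of them into $\mathcal M_{B'}$. Put the rest into $\mathcal F_{B'}$, and define $U_{B'}:=\bigcup\mathcal F_{B'}$. Notice that $|\mathcal M_{B'}|\le V_B+\sigma$.

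At most two $B$-tokens meet $B'^+$ without being contained in it. Hence

$$|A\cap U_B\cap B'|\le|A\cap U_{B'}|+(V_B+\sigma+2)L_B. \tag{12}$$

The considered tokens which meet a given maximal interval of $U_B\cap B'$ are consecutive. Removing one token creates at most one more interval. Thus

$$\nu(U_{B'})\le\nu(U_B\cap B')+V_B+\sigma.$$

Theorem 3, applied to the string $X_{W_{B'}}$ of length $2^{k-1}$, gives

$$\tau_{B'}(U_{B'})\le|\mathcal F_{B'}|+C_0\big[V_{B'}+(\nu(U_{B'})+V_B+\sigma)(k-1)\big].$$

For each active interval $B$, of any order $k$, define

$$\Phi_B:=\tau_B(U_B)+C_0k^2\nu(U_B).$$

Since $(k-1)+(k-1)^2\le k^2$, the two preceding inequalities yield

$$\Phi_{B'}\le|\mathcal F_{B'}|+C_0k^2\nu(U_B\cap B')+Ck^2V_B+C_0V_{B'}.$$

Summing over the active halves of $B$, we have $\sum|\mathcal F_{B'}|\le\tau_B(U_B)$ and $\sum\nu(U_B\cap B')\le\nu(U_B)+1$. So, by (11) and (10),

$$\sum_{B'}\kappa_{B'}\Phi_{B'}\le\kappa_B\Phi_B+Ck^2V_BL_B+C_0\sum_{B'}V_{B'}L_{B'}\le\kappa_B\Phi_B+C2^kk^{2-\gamma}. \tag{13}$$

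*The two ends.* For $B=[1,2^K]$, fact 2 gives $\kappa_B\Phi_B\le C2^{k_0}2^K/K$.

Now let $B$ have order $k_0$. Among the $B$-tokens which meet $U_B$, at most one is not contained in $B^+$. At most $V_B+\sigma$ others carry a string which occurs only once in $X_{B^+}$. Each of the remaining tokens has length at most $L(X_{B^+})=\kappa_B$. Therefore

$$|U_B|\le\kappa_B\Phi_B+(V_B+\sigma+1)L_B. \tag{14}$$

There are at most $2^{K-k}$ active intervals of order $k$. Iterating (12), and using (14) and (10), we obtain

$$|A\cap[1,2^K]|\le\sum_{B\text{ active of order }k_0}\kappa_B\Phi_B+C2^K\sum_{k\ge k_0}k^{-\gamma}.$$

Iterating (13), we bound the first sum by $C2^{k_0}2^K/K+C2^K\sum_{k>k_0}k^{2-\gamma}$. This proves (9). $\square$

**Proof of Theorem 5:** Theorem 4 gives $\hat\rho+\hat\lambda\ge1$ almost surely. By Markov's inequality and the Borel–Cantelli lemma, for $n=2^k$ and large $k$, neither $V(X_{1:n})$ nor $L(X_{1:n})$ exceeds $k^2$ times its expectation, almost surely. So Theorem 4 also gives $\bar\rho+\bar\lambda\ge1$.

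Suppose that, for each $n$, the strings $v$ of length $n$ have prefix-free descriptions of lengths $\ell(v)$. Then

$$H(n)\le\mathbb E\,\ell(X_{1:n}),\qquad -\log\mathbf P(X_{1:n})\le\ell(X_{1:n})+2\log n, \tag{15}$$

the latter almost surely for large $n$ (Barron, 1985). Indeed, by Kraft's inequality, it fails with probability at most $n^{-2}$.

By fact 3, writing out $G(v)$ symbol by symbol, with separators and an end mark, takes at most $CV(v)^2\log n$ bits. We may also write out $v$ itself, using one bit to signal the choice. This gives

$$\ell(v)\le C\min\{V(v)^2\log n,\ n\}\le CV(v)\sqrt{n\log n}.$$

The remaining claims follow from (15). $\square$

**Proof of Theorem 6:** Call two adjacent places of a production of $G(v)$ a *gap*. There are $|G(v)|-V(v)$ gaps.

For each of the $J$ intervals, take the lowest node of the derivation tree which covers it. The interval crosses a border between two consecutive children of this node. Assign the corresponding gap to the interval.

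The node is the leftmost one with its label, since otherwise the string on the interval would occur earlier. So the assigned gap determines a border between two letters of $v$, both of which lie in the interval. Disjoint intervals thus receive different gaps, and $J\le|G(v)|-V(v)\le|G|-V(v)$. $\square$

**Proof of Theorem 7:** We call $X_{1:n}$ the *window*.

*Step 1: Junctions.* Brackets occur only as delimiters of tags. So a two-entry tag occurs only as a header, and two three-entry tags are adjacent only at the border of two cells of one sentence. Such a pair of tags is either $\alpha_{ij}\beta_{ij}$ or $\beta_{ij}\alpha_{i,j+1}$. We call it a *junction*. Different occurrences of junctions are disjoint.

The map $j\mapsto(\xi(j),\eta(j))$ is injective. So is $j\mapsto(\xi(j+1),\eta(j))$. Indeed, we can recover the digits of $j$ from the lowest one upwards, because the carry into a digit of $j+1$ depends only on the lower digits of $j$. Hence a junction, as a string, determines the header of its sentence and its position in that sentence.

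Any $t\ge1$ consecutive integers lie in two aligned intervals of length $4^m$, where $t\le4^m<4t$. Hence each of $\xi$ and $\eta$ takes at most $4\sqrt t$ values on them.

*Step 2: Lengths of sentences.* Tags of level $i$ have length $O(i)$, and an address has at most $T_i/M_i+1$ items. Register $i$ is independent of $\omega\bmod N_i$ under $Q$. By (7), for states of level $i$ we have

$$|s(\omega)|\le Ci\,(1+\mathbf 1_{O_i}T_i/M_i)\le C2^i,\qquad \int_{\text{level }i}|s|\,dQ\le C\pi_i. \tag{16}$$

For an event $F$ concerning the initial state, $\mathbf P(F)=\bar s^{-1}\int_F|s|\,dQ$. In particular, $\mathbf P(F)\ge Q(F)/\bar s$, and $Q$-null events are $\mathbf P$-null. We claim that

$$\bar s\,\mathbf P(O_i)=\int_{O_i}|s|\,dQ\le Cp_i. \tag{17}$$

If $l\le D_i$ and $l\ne i$, then the events $O_i$, $O_l$, and "the level is $l$" depend on disjoint sets of digits. So level $l$ contributes at most $C\pi_lp_i$ to the integral. Level $i$ contributes at most $C2^i\cdot2^{-i}p_i$. The levels above $D_i$ contribute at most $Cp_i$ by (8). This proves (17).

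*Step 3: Regular windows.* Put $d:=\lceil4\log n/(1-\mu)\rceil$. Let $R_n$ be the event that all sentences which meet the window have level at most $d$. By stationarity and (16),

$$\mathbf P(R_n^c)\le Cn\sum_{l>d}\pi_l\le Cn^{-2}.$$

So $R_n$ holds almost surely for large $n$. Since $V,L\le n$, its complement contributes $O(1/n)$ to their expectations.

On $R_n$, no state of these sentences is divisible by $2^d$. Hence they all agree in the digits at positions $d$ and above. Call a level $i\le d$ *frozen* if $D_i\ge d$, and *fluid* otherwise. Frozen registers are constant in the window. By (8), the fluid registers have at most $\log d$ digits altogether, so they jointly take at most $d$ values. Also, a fluid level satisfies $i\le\log d$, so its sentences have length $O(d)$.

On $R_n$, for a frozen level $i$, let $t_i$ be the number of indices $j$ such that an occurrence of item $(i,j)$ meets the window. In all other cases put $t_i:=0$. Then

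$$t_i\le\min\{n,T_i\}\,\mathbf 1_{O_i}. \tag{18}$$

Successive sentences of level $i$ have successive addresses modulo $M_i$, so these indices form at most two intervals. By step 1, the window contains at most $C\sqrt{t_i}$ distinct cells of a frozen level $i$.

*Step 4: The upper bound for entropy.* We describe the window as follows. One bit tells whether $R_n$ holds. If it does not, we write out the window. If it does, we give $u$, the residue $\omega\bmod N_d$, the fluid registers of $\omega$, and the indicators of $O_1,\ldots,O_d$. This takes $O(d)$ bits. It determines the window up to the digits $z_{ij}$ of the frozen items which meet it, and we append those digits. The description is prefix-free, and on $R_n$ its length is at most

$$Cd+\sum_{i\le d}t_i. \tag{19}$$

By (7), (17), and (18), we have $\mathbb Et_i\le CN_i^\mu$. A given item of level $i$ begins at a given position with probability $p_i/(N_i\bar s)$, and at most one item which meets the window begins before it. So also $\mathbb Et_i\le1+2nN_i^{\mu-1}$.

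Use the first bound for $N_i\le n$ and the second for $N_i>n$. The $N_i$ are distinct powers of two, so $\sum_{i\le d}\mathbb Et_i\le d+Cn^\mu$. Hence $H(n)\le Cn^\mu$.

*Step 5: The lower bound for entropy.* Let $F_i$ be the event that $\omega\in O_i$ and that $\omega,\ldots,\omega+N_i$ all have level at most $D_i$. The latter condition depends only on the digits below $D_i$, and it excludes a carry into register $i$. We have

$$Q(F_i)\ge p_i\,[1-(N_i+1)2^{-D_i}]\ge p_i/2. \tag{20}$$

Put $S_i:=\sum_{t=0}^{N_i}|s(\omega+t)|$. On $F_i\cap\{S_i\le n\}$, the window contains the string $w:=s(\omega+1)\cdots s(\omega+N_i)$, which displays all $T_i$ items of level $i$.

Any occurrence of $w$ starts at the beginning of a sentence, say of state $\omega'$. The headers in $w$ exclude a carry into register $i$, so $w$ determines all digits $z_{ij}$ of $\omega'$. Thus $\mathbf P(w)\le2^{-T_i}/\bar s$. By stationarity,

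$$-\log\mathbf P(X_{1:n})\ge T_i\quad\text{on }F_i\cap\{S_i\le n\}. \tag{21}$$

On $F_i$, the states $\omega,\ldots,\omega+N_i$ all belong to $O_i$. So (17) gives $\int_{F_i}S_i\,dQ\le C_1N_ip_i$ for some constant $C_1$. By (20) and Markov's inequality,

$$Q(F_i\cap\{S_i\le4C_1N_i\})\ge p_i/4.$$

Take the largest $i$ with $4C_1N_i\le n$. The ratios $N_{i+1}/N_i$ are bounded, so (21) and (7) yield $H(n)\ge p_iT_i/(4\bar s)\ge cn^\mu$.

For excess entropy, we have $E(n)\le H(n)\le Cn^\mu$. Since $H(n)/n\to0$, telescoping as in Dębowski (2006) and the monotonicity of $E$ give

$$cm^\mu\le H(m)=\sum_{k\ge0}\frac{E(2^km)}{2^{k+1}}\le E(2^Km)+Cm^\mu2^{-(1-\mu)K}.$$

Choosing a large constant $K$ and $m=\lfloor n2^{-K}\rfloor$, we obtain $E(n)\ge cn^\mu$.

*Step 6: Repeats.* Assume $R_n$. Let $b$ be the least level with $N_b\ge n$, so that $2^b\le2n^\lambda$. At most $n$ sentences meet the window. Hence each header or junction of level at least $b$ occurs in it at most once, and no repeated string contains one.

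Among any $2^{b-1}$ consecutive states, one has level at least $b$. So an occurrence of a repeated string meets at most $2^{b-1}+1\le2^b$ sentences. For each $i<b$, at most $2^{b-i}$ of them have level $i$, and by (16) these contribute at most $C2^b$ letters. Only the first and the last sentence can have level $b$ or more. Such a sentence contributes $O(d)$ letters, since it contributes no whole junction. Therefore

$$L(X_{1:n})\le Cb2^b+Cd\le Cn^\lambda\log n.$$

This completes part (a).

*Step 7: A grammar for the window.* Assume $R_n$, and let $J$ be the number of distinct junctions contained in the window. Their leftmost occurrences satisfy the hypothesis of Theorem 6.

A *block* of order $k$ consists of the $2^k-1$ sentences whose states lie strictly between two consecutive multiples of $2^k$. Within the window, a block of order $k$ or a sentence of level $k$ is determined by the fluid registers of its first state and by that state modulo $N_k$. There are at most $d$ choices for the former and $M_k$ for the latter. So the number of distinct blocks of order $k$ in the window, and the number of distinct sentences of level $k$ which meet it, are each at most

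$$\min\{dM_k,\ 2n2^{-k}+1\}\le Cd\,n^{1-\lambda}.$$

Here we use the first term if $2^k\le n^\lambda$ and the second otherwise. Summing over $k\le d$, we find $O(d^2n^{1-\lambda})$ distinct blocks and sentences. We introduce four groups of rules.

1. *Cells.* Each distinct cell of a frozen level in the window is spelled out. By step 3, the total length is at most $Cd\sum_i\sqrt{t_i}$.

2. *Segments.* The whole cells which an occurrence of a sentence contributes to the window form a run. This run comprises all its cells, except possibly at the two ends of the window. So the cells of each distinct frozen sentence can be divided into at most three segments, such that every run is a concatenation of segments. Each segment used in a run gets a rule which lists its cells. A segment of $q$ cells contains $q-1$ junctions. A frozen sentence is determined by its header, so by step 1 no junction is counted twice. The total length is at most $J+Cd^2n^{1-\lambda}$.

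3. *Sentences.* Each distinct whole sentence in the window, and each of the at most two incomplete ones, gets a rule of length $O(d)$. We use the segments, and we spell out the headers, the incomplete cells, and the fluid sentences. The total length is at most $Cd^3n^{1-\lambda}$.

4. *Blocks.* A block of order $k\ge1$ consists of two blocks of order $k-1$ with a sentence between them, where blocks of order $0$ are empty. So each distinct block gets a rule of length at most $3$.

The states of the whole sentences in the window split into $O(\log n)$ aligned dyadic intervals. Each such interval yields a sentence followed by a block. Thus an initial production of length $O(\log n)$ suffices.

When we apply Theorem 6 to this grammar, the term $J$ cancels. We obtain

$$V(X_{1:n})\le Cd^3n^{1-\lambda}+Cd\sum_{i\le d}\sqrt{t_i}\quad\text{on }R_n. \tag{22}$$

*Step 8: The steady source.* Here $p_i=1$ and $T_i\le2N_i^\mu$. The $Q$-probability that one of $\omega,\ldots,\omega+2^k-1$ has a level $i$ with $2^i>k^22^k$ is at most $2/k^2$. Hence, almost surely for large $n$, every level which meets the window satisfies $2^i\le n'$, where $n':=8n\log^2n$.

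The window then meets at most $2n'2^{-i}$ sentences of level $i$. Their addresses are consecutive modulo $M_i$, so

$$t_i\le\min\{T_i,\ 2n'T_i/N_i+2\}\le C(n')^\mu\le Cn^\mu\log^2n.$$

Inserting this into (22) gives the bound for $V(X_{1:n})$. Inserting it into (19), and applying (15) to the shortest description of each string, gives $-\log\mathbf P(X_{1:n})\le Cn^\mu\log^3n$.

By (20) and the Borel–Cantelli lemma, $F_i$ holds almost surely for large $i$. By the ergodic theorem, so does $S_i\le2\bar sN_i$. Applying (21) to the largest $i$ with $2\bar sN_i\le n$, we get $-\log\mathbf P(X_{1:n})\ge cn^\mu$. This proves (b).

*Step 9: The intermittent source.* For $i\le d$, we have $p_i\le2dN_i^{\mu-1}$ and $T_i\le CN_i$. By (17) and (18),

$$\mathbb E\sqrt{t_i}\le Cd\,N_i^{\mu-1}\min\{n,N_i\}^{1/2}\le Cd\,n^{\max\{0,\,\mu-1/2\}}.$$

Taking expectations in (22) proves (c). $\square$
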